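\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]

\newcommand{\cT}{\mathcal{T}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Nmin}{\underline{N}}

\title{Sharp convergence rates for maximum likelihood supertree reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supertree merges gene trees on overlapping sets of species into one estimate of the species tree.
Dinh and Ho showed that the maximum likelihood supertree built from $k$ gene trees has error $O((\log k/k^{\gamma-1/2})^{1/m})$ in tree space.
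Here every quartet of species occurs in order $k^\gamma$ gene trees, $\gamma>1/2$, and $m\ge2$ is a regularity exponent of the model.
Under the same conditions on the model, we obtain the rate $(\log k/k^{\gamma})^{1/m}$ for every $\gamma>0$, and we need only pairs of species to be covered.
This rate is best possible, logarithm included, unless $(m,\gamma)=(2,1)$, in which case the logarithm can be removed.
For a class of models that contains the exponential error model, we find the optimal rate for every sequence of leaf sets, and we allow the number $n$ of species to grow.
With gene trees of bounded size that cover the pairs evenly, the worst-case mean squared error has order $\min\{n,\,n^3\log n/k\}$, which is minimax optimal.
\end{abstract}

\section{Introduction}

In a large phylogenomic data set, a typical gene has been sequenced for only some of the species.
The trees inferred from individual genes therefore have different leaf sets, and they conflict because each is estimated with error.
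Supertree methods assemble them into a tree on all the species.
To plan such a study, one needs to know how the accuracy of the result depends on the number of gene trees, on their overlap, and on the number of species.

Earlier theory addresses several parts of this question.
For error-free input, \citet{steel2010} characterize the patterns of overlap that always determine the topology, and \citet{dress2012} study the sets of pairwise distances, called lassos, that determine a tree with its branch lengths.
The effect of gene tree error on coalescent-based methods is analyzed by \citet{roch2015} and \citet{roch2019}.
For noisy quartet topologies on $n$ species, \citet{arvanitakis2026} show that order $n$ random samples give a good approximation in quartet distance, whereas exact recovery needs at least order $n^3$.
Their model has no branch lengths.

\citet{steel2008} introduced the maximum likelihood (ML) supertree and proved that it is consistent for the topology.
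\citet{dinh2021} included branch lengths and measured the error by the geodesic distance of \citet{billera2001}.
They assume that each quartet of species occurs in order $k^\gamma$ of the first $k$ gene trees, with $\gamma>1/2$, and that the Kullback--Leibler divergence grows at least like the $m$th power of the distance.
For fixed $n$, they bound the error by a multiple of
\begin{equation}\label{eq:old}
\left(\frac{\log k}{k^{\gamma-1/2}}\right)^{1/m}.
\end{equation}
For the exponential error model with at most $s$ leaves per gene tree they obtain $m=4s-4$, and they ask for a sharper rate.
We know of no later improvement of these bounds.

In this paper, we determine the sharp rate under their assumptions.
It is $(\log k/k^\gamma)^{1/m}$, without the logarithm when $(m,\gamma)=(2,1)$, and it holds under a much weaker covering condition (Theorems \ref{thm:main} and \ref{thm:sharp}).
Under a uniform regularity condition with $m=2$, we give a necessary and sufficient condition for consistency and the optimal rate for arbitrary leaf sets (Theorem \ref{thm:design}).
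We also find the minimax rate jointly in $k$ and $n$ (Theorem \ref{thm:large}).
The exponential model satisfies this condition (Theorem \ref{thm:exp}).
For example, with evenly sampled quartets under that model, \eqref{eq:old} is about $k^{-1/24}$ with an unspecified dependence on $n$, while our bound is $\sqrt{n^3\log n/k}$.

Our concentration argument adapts the classical Hellinger approach to likelihood estimation \citep{birge1993,wong1995,geer2000}, which already gives the rate $k^{-1/2}$ for regular models with identically distributed data.
The minimax bounds use the methods of Le Cam and Fano \citep[see][]{tsybakov2009}.
The main new ingredients are a comparison of branch lengths with path lengths whose constant does not depend on $n$, the constructions behind the lower bounds, and an estimate for the exponential model that is uniform over tree space.

\section{Mathematical framework}

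Let $X$ be a set of $n\ge4$ species.
A \emph{leaf set} is a subset $L\subset X$ with $|L|\ge2$, and a \emph{split} of $L$ is a partition of $L$ into two non-empty parts.
We identify an unrooted tree on $L$ with a vector $T$ indexed by splits: $T(\sigma)$ is the length of the branch that induces $\sigma$, or zero if there is no such branch.
The set $\cT_L$ of trees on $L$ is then a union of $(2|L|-5)!!$ closed orthants of dimension $2|L|-3$, one for each binary topology.
A tree is \emph{resolved} if it has $2|L|-3$ positive coordinates.

The Euclidean distance $\|T-T'\|$ is the branch-score distance \citep{kuhner1994}.
The BHV distance $d(T,T')$ is the length of a shortest path from $T$ to $T'$ inside $\cT_L$ \citep{billera2001}.
They satisfy
\begin{equation}\label{eq:equiv}
\|T-T'\|\le d(T,T')\le\sqrt2\,\|T-T'\|
\end{equation}
\citep{amenta2007}; for the upper bound, use the path through the coordinatewise minimum of $T$ and $T'$.
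The parameter space $\cT\subset\cT_X$ consists of the trees with no branch longer than a constant $g_0>0$, so it is a finite union of cubes.
The species tree $T^*\in\cT$ need not be resolved unless we say so.

The restriction $T|_L$ gives a split of $L$ the total length of the splits of $X$ that induce it.
The path length $D_T(x,y)$ is the total length of the splits that separate $x$ from $y$.
Both are linear in $T$, and we apply them to arbitrary vectors.
Put $\Delta_L(T,T')=\|T|_L-T'|_L\|$.
A difference of two trees on $L$ has fewer than $4|L|$ non-zero coordinates, so
\begin{equation}\label{eq:path}
|D_T(x,y)-D_{T'}(x,y)|\le 2\sqrt{|L|}\;\Delta_L(T,T')\qquad (x,y\in L).
\end{equation}

A model assigns to each $T\in\cT$ and each leaf set $L$ a distribution $P^L_T$ on $\cT_L$, with density $p^L_T$ relative to a fixed measure.
Given leaf sets $L_1,L_2,\ldots$, we observe independent gene trees $U_i\sim P^{L_i}_{T^*}$.
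We write $\bP_T$ and $\bE_T$ for probability and expectation when the species tree is $T$, and omit the subscript for $T^*$.
The ML supertree $\hat T_k$ is any measurable maximizer over $\cT$ of
\[
\ell_k(T)=\sum_{i=1}^k\log p^{L_i}_T(U_i).
\]

We measure overlap through the counts $N_k(x,y)=|\{i\le k: x,y\in L_i\}|$.
A set $E$ of pairs of species \emph{determines} $T^*$ if no other tree in $\cT$ has the same path lengths on $E$.
It \emph{isolates} $T^*$ if no other tree in some neighborhood of $T^*$ does.
These are pointwise versions of the strong lassos and edge-weight lassos of \citet{dress2012}.
The set of all pairs has both properties, and the empty set has neither.
Define
\begin{gather*}
\Nmin_k=\min_{x\ne y}N_k(x,y),\\
N_k=\max_{E\text{ determines }T^*}\ \min_{\{x,y\}\in E}N_k(x,y),
\qquad
N_k^\circ=\max_{E\text{ isolates }T^*}\ \min_{\{x,y\}\in E}N_k(x,y).
\end{gather*}
Then $\Nmin_k\le N_k\le N_k^\circ\le k$.
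The weak covering property of \citet{dinh2021} asks that, for large $k$, each quartet lie in at least $c_1k^\gamma$ of $L_1,\ldots,L_k$, with $\gamma>1/2$.
It implies $N_k\ge c_1k^\gamma$.
We drop this property and keep their two assumptions on the model.

\begin{Assumption}[Identifiability]\label{as:iden}
If $T|_L\ne T^*|_L$, then $\KL(P^L_{T^*},P^L_T)>0$.
\end{Assumption}

\begin{Assumption}[Regularity]\label{as:reg}
The densities are positive, and there are $B,c_2,c_3>0$ and $m\ge2$ such that, for all $L$ and all $T,T'\in\cT$,
\begin{itemize}
\item[(a)] $|\log p^L_T(U)-\log p^L_{T'}(U)|\le B\|T-T'\|$ for every $U\in\cT_L$;
\item[(b)] $\KL(P^L_{T^*},P^L_T)\ge c_3\Delta_L(T,T^*)^m$ whenever $d(T,T^*)\le c_2$.
\end{itemize}
\end{Assumption}

\citet{dinh2021} state (a) locally and use $d$ in both parts.
Their formulation is equivalent to this one by compactness of $\cT$ and \eqref{eq:equiv}.
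Our first result holds for every sample size and every pattern of overlap.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:iden} and \ref{as:reg}, there is a constant $C$, depending only on the model and $T^*$, with the following property.
For any $L_1,\ldots,L_k$ with $N_k\ge1$ and any $\delta\in(0,1)$,
\[
d(\hat T_k,T^*)\le C\left(\frac{\log\big(ekN_k^{-2/m}\big)+\log(1/\delta)}{N_k}\right)^{1/m}
\]
with probability at least $1-\delta$.
\end{thm}

\begin{cor}\label{cor:gamma}
Suppose in addition that $N_k\ge c_1k^\gamma$ for large $k$, where $c_1>0$ and $0<\gamma\le1$.
Then $d(\hat T_k,T^*)=O_P\big((\log k/k^\gamma)^{1/m}\big)$.
If $(m,\gamma)=(2,1)$, then $d(\hat T_k,T^*)=O_P(k^{-1/2})$.
\end{cor}

The exponent $\gamma/m$ is at least twice the exponent in \eqref{eq:old}.
The assumptions allow no further improvement, even when all quartets are covered.

\begin{thm}\label{thm:sharp}
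Let $T^*$ be resolved, $m\ge2$, $0<\gamma\le1$ and $(m,\gamma)\ne(2,1)$.
There are a model satisfying Assumptions \ref{as:iden} and \ref{as:reg}, leaf sets such that each quartet lies in at least $k^\gamma$ of the first $k$, and a constant $c>0$ for which
\[
\bP\left[d(\hat T_k,T^*)\ge c\,(\log k/k^\gamma)^{1/m}\right]\to1 .
\]
\end{thm}

In the exponential model, the law of a gene tree depends on $T$ only through $T|_L$.
More can be proved for models of this kind.
Let $h^2(P,Q)=1-\int\sqrt{pq}$ denote the squared Hellinger distance.

\begin{Assumption}[Uniform regularity]\label{as:unif}
The densities are positive, and there are $B\ge1$, $\kappa\in(0,1]$ and $m\ge2$ such that, for every observed leaf set $L$ and all $T,T'\in\cT$,
\begin{itemize}
\item[(a)] $|\log p^L_T(U)-\log p^L_{T'}(U)|\le B\Delta_L(T,T')$ for every $U\in\cT_L$;
\item[(b)] $h^2(P^L_{T^*},P^L_T)\ge\kappa\min\{1,\Delta_L(T,T^*)\}^m$.
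\end{itemize}
\end{Assumption}

The sequence $N_k$ is non-decreasing, so the next theorem covers every sequence of leaf sets.

\begin{thm}\label{thm:design}
Fix $X$ and $T^*$, and let Assumption \ref{as:unif} hold with $m=2$.
\begin{itemize}
\item[(a)] If $N_k\to\infty$, then $d(\hat T_k,T^*)=O_P\big(1/\sqrt{N_k^\circ}\big)$.
Moreover, there are $c>0$ and trees $T'_k\in\cT$ such that, for large $k$, every estimator $\tilde T_k$ satisfies
\[
\max_{T\in\{T^*,T_k'\}}\bP_T\left[d(\tilde T_k,T)\ge c/\sqrt{N_k^\circ}\right]\ge 1/4 .
\]
\item[(b)] If $N_k$ is bounded, there is a tree $T'\ne T^*$ in $\cT$ such that no estimator is consistent at both $T^*$ and $T'$.
\end{itemize}
\end{thm}

Finally, we let the number of species vary.

\begin{thm}\label{thm:large}
Suppose that $|L_i|\le s$ for all $i$.
\begin{itemize}
\item[(a)] Under Assumption \ref{as:unif}, if $\Nmin_k\ge1$ and $\delta\in(0,1)$, then
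\[
d(\hat T_k,T^*)\le Cs\sqrt n\left(\frac{\log\big(nk^{1-2/m}\big)+n^{-1}\log(1/\delta)}{\Nmin_k}\right)^{1/m}
\]
with probability at least $1-\delta$, where $C$ depends only on $B,\kappa,g_0$.
\item[(b)] Under Assumption \ref{as:unif}(a), if $n\ge14$, every estimator $\tilde T_k$ satisfies
\[
\sup_{T\in\cT}\bE_T\,d(\tilde T_k,T)^2\ge c\min\left\{n,\frac{n^3\log n}{k}\right\},
\]
where $c>0$ depends only on $s,B,g_0$.
\end{itemize}
\end{thm}

The squared diameter of $\cT$ is at most $8ng_0^2$.
Integrating the tail bound in (a) therefore gives the following.

\begin{cor}\label{cor:minimax}
Let Assumption \ref{as:unif} hold at every $T^*\in\cT$, with $m=2$ and common $B,\kappa$.
If $n\ge14$, $|L_i|\le s$ and $\Nmin_k\ge k/n^2$, then
\[
\sup_{T\in\cT}\bE_T\,d(\hat T_k,T)^2\ \asymp\ \inf_{\tilde T_k}\sup_{T\in\cT}\bE_T\,d(\tilde T_k,T)^2\ \asymp\ \min\left\{n,\frac{n^3\log n}{k}\right\},
\]
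with constants depending only on $s,B,\kappa,g_0$.
\end{cor}

The condition $\Nmin_k\ge k/n^2$ holds when $k\ge\binom n2$ and the leaf sets run cyclically through all pairs, each enlarged arbitrarily to at most $s$ species.
The mean squared error per branch then tends to zero as soon as $k/(n^2\log n)\to\infty$.
This can happen while almost all quartets of species are still unobserved.

\section{Convergence of the maximum likelihood supertree}

We work with the \emph{Hellinger risk}
\[
H_k(T)^2=\sum_{i=1}^k h^2\big(P^{L_i}_{T^*},P^{L_i}_T\big).
\]
The idea is to compare the fluctuation of the log-likelihood near $T$ with $H_k(T)^2$, rather than to bound the fluctuation once for the whole space.
Section \ref{sec:lower} relates the risk to the distance between trees, and Section \ref{sec:conc} shows that $H_k(\hat T_k)$ is small.
The letters $c$ and $C$ denote positive constants that may change from line to line.
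We will use the standard inequality $\int|p-q|\le2\sqrt2\,h(P,Q)$.

\subsection{Lower bound of the Hellinger risk}\label{sec:lower}

\citet{dinh2021} detect a difference between two trees on a single quartet, using a lemma of \citet{dinh2018} that loses a factor $2n-3$.
We instead charge each branch to a species.
Formula \eqref{eq:buneman} below is a rooted form of the split index of \citet{buneman1971}, written in terms of the classical Farris transform, or Gromov product.

\begin{Lemma}\label{lem:rows}
Let $T,T'\in\cT_L$ and $M_x=\max_{y\in L}|D_T(x,y)-D_{T'}(x,y)|$.
To each split $\sigma$ with $T(\sigma)\ne T'(\sigma)$ one can assign a species $x(\sigma)$, using no species more than four times, so that
\[
|T(\sigma)-T'(\sigma)|\le2M_{x(\sigma)}.
\]
In particular, $\|T-T'\|^2\le16\sum_xM_x^2$.
\end{Lemma}

\begin{proof}
Choose $r\in L$ with $M_r$ minimal, and name each split by its side $A$ that does not contain $r$.
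For $x,y\in L$, put
\[
G_T(x,y)=\tfrac12\big(D_T(r,x)+D_T(r,y)-D_T(x,y)\big)=\sum_{A\ni x,y}T(A).
\]
Fix $x\ne r$.
The sets $A\ni x$ with $T(A)>0$ form a chain $A_1\supsetneq A_2\supsetneq\cdots$.
As $\lambda$ increases, the set $\{y:G_T(x,y)>\lambda\}$ equals $L$ for $\lambda<0$, then $A_1$ on an interval of length $T(A_1)$, then $A_2$ on an interval of length $T(A_2)$, and so on until it is empty.
For any $A$ with $x\in A\not\ni r$, the length of the set of $\lambda$ at which it equals $A$ is therefore
\begin{equation}\label{eq:buneman}
T(A)=\Big(\min_{y\in A}G_T(x,y)-\max_{y\notin A}G_T(x,y)\Big)_+ .
\end{equation}
The same formula holds for $T'$.
The term $D_T(r,x)$ cancels in \eqref{eq:buneman}, and the rest of $G_T(x,y)$ changes by at most $(M_r+M_x)/2$ when $T$ is replaced by $T'$.
Hence
\[
|T(A)-T'(A)|\le M_r+M_x\le2M_x\qquad\text{for every }x\in A.
\]

It remains to choose $x(A)\in A$.
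Root a binary refinement of $T$ at $r$, and order the two children of each interior vertex.
A branch whose lower end is a leaf receives that leaf.
A branch whose lower end is an interior vertex $v$ receives the leaf reached from $v$ by one step to the right followed only by steps to the left.
This leaf determines $v$, so each species is used at most twice.
Doing the same for $T'$ covers all remaining splits.
\end{proof}

\begin{Lemma}\label{lem:lasso}
If $E$ isolates $T^*$, there is $c>0$ such that
\[
\max_{\{x,y\}\in E}|D_T(x,y)-D_{T^*}(x,y)|\ge c\|T-T^*\|
\]
for all $T\in\cT$ in a neighborhood of $T^*$.
If $E$ determines $T^*$, such a bound holds on all of $\cT$.
\end{Lemma}

\begin{proof}
Call the left side $F(T)$.
It is continuous, and positively homogeneous in $T-T^*$.
Since $\cT$ is a finite union of cubes, for small $r$ the set $\{T\in\cT:\|T-T^*\|\le r\}$ is the union of the segments from $T^*$ to the compact set $\{T\in\cT:\|T-T^*\|=r\}$.
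For small $r$, $F$ has a positive minimum on the latter set, which proves the first claim.
If $E$ determines $T^*$, then $F$ also has a positive minimum on $\{T\in\cT:\|T-T^*\|\ge r\}$.
The second claim follows because $\cT$ is bounded.
\end{proof}

There are finitely many sets $E$, so the constant and the neighborhood can be chosen independently of $E$.

\begin{Lemma}\label{lem:risk}
Under Assumptions \ref{as:iden} and \ref{as:reg}, there is $c>0$, depending only on the model and $T^*$, such that $H_k(T)^2\ge cN_k\|T-T^*\|^m$ for all $T\in\cT$.
\end{Lemma}

\begin{proof}
Apply Lemma \ref{lem:lasso} to a set $E$ that attains $N_k$, and then apply \eqref{eq:path}.
For some constant $c'>0$, at least $N_k$ of the leaf sets $L=L_i$ satisfy $\Delta_L(T,T^*)\ge c'\|T-T^*\|$.
We claim that each of them has
\[
\KL(P^L_{T^*},P^L_T)\ge c\|T-T^*\|^m .
\]
For $d(T,T^*)\le c_2$, this follows from Assumption \ref{as:reg}(b).
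Otherwise $T$ lies in the compact set where $\Delta_L(T,T^*)\ge c'c_2/\sqrt2$.
On that set the divergence is continuous by Assumption \ref{as:reg}(a) and positive by Assumption \ref{as:iden}.
The claim follows because $\cT$ is bounded and there are finitely many $L$.

By Assumption \ref{as:reg}(a), all likelihood ratios lie in a fixed compact subinterval of $(0,\infty)$.
On this interval $u\log u-u+1\le C(\sqrt u-1)^2$, so $\KL\le Ch^2$.
Summing over the $N_k$ leaf sets proves the lemma.
\end{proof}

\subsection{Localized concentration bound}\label{sec:conc}

We use Dudley's inequality in the following form \citep[Theorem 8.1.6]{vershynin2018}.
Let $Z$ be a continuous process on a totally bounded pseudometric space $(\mathcal B,\rho)$ with covering numbers $\mathcal N(\epsilon)$.
Suppose that $\bP[|Z(a)-Z(b)|>v]\le2\exp(-v^2/2\rho(a,b)^2)$ for all $a,b$ and $v>0$.
Then, for $u\ge0$, with probability at least $1-2e^{-u^2}$,
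\begin{equation}\label{eq:dudley}
\sup_{a,b}|Z(a)-Z(b)|\le C\left(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+u\operatorname{diam}\mathcal B\right),
\end{equation}
where $C$ is absolute.
We also use the volume bound: in a seminormed space of dimension $q$, an $\epsilon$-separated subset of a ball of radius $r$ has at most $(1+2r/\epsilon)^q$ points.

\begin{Lemma}[Concentration bound]\label{lem:conc}
Let the densities be positive.
Suppose that a seminorm $\rho$ and a number $A\ge1$ satisfy, for all $T,T'\in\cT$,
\[
\sum_{i=1}^k\big\|\log p^{L_i}_T-\log p^{L_i}_{T'}\big\|_\infty^2\le\rho(T-T')^2,
\qquad
\rho(T-T^*)\le A\max\{1,H_k(T)\}.
\]
Then, for $\delta\in(0,1)$ and an absolute constant $C_0$,
\[
H_k(\hat T_k)^2\le C_0\big(n\log(nA)+\log(1/\delta)\big)
\]
with probability at least $1-\delta$.
\end{Lemma}

\begin{proof}
Fix $R\ge\sqrt n$ and let $\mathcal S=\{T\in\cT:R\le H_k(T)\le2R\}$.
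Let $\eta\in(0,1)$ be an absolute constant, chosen below.
For each cube $O$ of $\cT$, take a maximal subset of $\mathcal S\cap O$ that is $\eta R$-separated for $\rho$, and call its points centers.
The set $\mathcal S\cap O$ has $\rho$-diameter at most $4AR$ and lies in a space of dimension $2n-3$.
There are at most $(2n)^n$ cubes, so the number of centers is at most
\[
Q=(2n)^n(9A/\eta)^{2n}.
\]
For a center $V$ in $O$, let $\mathcal B=\{T\in O:\rho(T-V)\le\eta R\}$.
These sets cover $\mathcal S$.
For $T\in\mathcal B$, write
\begin{equation}\label{eq:decomp}
\ell_k(T)-\ell_k(T^*)=\big[\ell_k(V)-\ell_k(T^*)\big]+\bE\big[\ell_k(T)-\ell_k(V)\big]+Z(T),
\end{equation}
where $Z$ is centered and $Z(V)=0$.
We bound the three terms in turn.

By independence,
\[
\bE\exp\big(\tfrac12[\ell_k(V)-\ell_k(T^*)]\big)=\prod_i\big(1-h^2(P^{L_i}_{T^*},P^{L_i}_V)\big)\le e^{-R^2}.
\]
By Markov's inequality, the first term is less than $-R^2$ except with probability $e^{-R^2/2}$.

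Next, let $g_i=\log(p^{L_i}_T/p^{L_i}_V)$.
Jensen's inequality gives $\int g_i\,dP^{L_i}_V\le0$.
So the second term is at most
\[
\sum_i\|g_i\|_\infty\int\big|p^{L_i}_{T^*}-p^{L_i}_V\big|\le2\sqrt2\,\rho(T-V)H_k(V)\le6\eta R^2 .
\]

Finally, Hoeffding's inequality \citep{hoeffding1963} shows that $Z$ satisfies the increment condition for \eqref{eq:dudley}.
The covering numbers of $\mathcal B$ are at most $(3\eta R/\epsilon)^{2n}$ for $\epsilon\le\eta R$, and equal $1$ for larger $\epsilon$.
Taking $u=R$, we obtain
\[
\sup_{\mathcal B}Z\le C\eta R(\sqrt n+R)\le2C\eta R^2
\]
except with probability $2e^{-R^2}$.

Choose $\eta$ so that $(6+2C)\eta<1$.
Then \eqref{eq:decomp} is negative on all of $\mathcal S$, except with probability $3Qe^{-R^2/2}$.
Let $R_0^2=C_0(n\log(nA)+\log(1/\delta))$, with $C_0$ so large that $R_0^2\ge4n$ and $3Q\le e^{R_0^2/4}$.
Apply the preceding bound with $R=2^jR_0$ for $j\ge0$.
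The total failure probability is at most $\sum_je^{-4^jR_0^2/4}\le2e^{-R_0^2/4}$, which is at most $\delta$ for large $C_0$.
Since $\ell_k(\hat T_k)\ge\ell_k(T^*)$, we have $H_k(\hat T_k)<R_0$ outside the failure event.
\end{proof}

The bound depends on $A$ only through its logarithm.
This matters when $n$ grows, because a branch of $T|_L$ can then have length of order $n$.

\begin{Lemma}\label{lem:fit}
Under Assumption \ref{as:unif}, with probability at least $1-\delta$,
\[
\sum_{i=1}^k\min\{1,\Delta_{L_i}(\hat T_k,T^*)\}^m\le C\big(n\log(nk^{1-2/m})+\log(1/\delta)\big),
\]
where $C$ depends only on $B,\kappa,g_0$.
\end{Lemma}

\begin{proof}
The seminorm given by $\rho(u)^2=B^2\sum_i\|u|_{L_i}\|^2$ satisfies the first condition of Lemma \ref{lem:conc}.
Put $G=\max\{1,4ng_0\}$ and $\Delta_i=\Delta_{L_i}(T,T^*)$.
Restriction does not increase the $\ell_1$ norm, so $\Delta_i\le G$, and hence $\Delta_i\le G\min\{1,\Delta_i\}$.
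Assumption \ref{as:unif}(b) gives $\sum_i\min\{1,\Delta_i\}^m\le H_k(T)^2/\kappa$.
By H\"older's inequality,
\[
\rho(T-T^*)\le BGk^{1/2-1/m}\big(H_k(T)^2/\kappa\big)^{1/m}.
\]
Thus Lemma \ref{lem:conc} applies with $A=BG\kappa^{-1/2}k^{1/2-1/m}$, and its bound on $H_k(\hat T_k)^2$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take $\rho(u)=B\sqrt k\,\|u\|$, which satisfies the first condition of Lemma \ref{lem:conc}.
By Lemma \ref{lem:risk} and $m\ge2$,
\[
\rho(T-T^*)\le B\sqrt k\left(\frac{H_k(T)^2}{cN_k}\right)^{1/m}\le A\max\{1,H_k(T)\},
\qquad A=C\sqrt k\,N_k^{-1/m}.
\]
We may take $C\ge1$, and then $A\ge1$ because $N_k\le k$.
Lemmas \ref{lem:risk} and \ref{lem:conc} give, with probability at least $1-\delta$,
\[
cN_k\|\hat T_k-T^*\|^m\le H_k(\hat T_k)^2\le C\big(\log(ekN_k^{-2/m})+\log(1/\delta)\big).
\]
The theorem follows from \eqref{eq:equiv}. \qed

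\subsection{Proof of Theorem \ref{thm:sharp}}

We build a model that offers many independent ways to overfit at each distance from $T^*$.

\medskip
\textbf{The model.}
Choose $b$ with $b(1/2-\gamma/m)>1$, which is possible because $(m,\gamma)\ne(2,1)$.
Then $b>2$.
Put
\[
\theta_j=(j^{-b\gamma}\log j)^{1/m},\qquad a_j=(j^{-b}\log j)^{1/2}.
\]
We have $\theta_j-\theta_{j+1}\sim(b\gamma/m)\theta_j/j$ and $a_j=o(\theta_j/j)$.
So there is $j_0$ such that, for $j\ge j_0$, the $a_j$ decrease and
\[
a_j\le\min\{1/4,\ 1/j,\ \theta_{j-1}-\theta_j,\ \theta_j-\theta_{j+1}\}.
\]
For $j\ge j_0$, let $\phi_j$ be the tent function that equals $a_j$ at $\theta_j$ and vanishes outside $(\theta_{j+1},\theta_{j-1})$.
Each $\phi_j$ is $1$-Lipschitz, and at most two are non-zero at any point.

On each $\cT_L$, fix an atomless probability measure, together with functions $Z_0,Z_1,\ldots$ that are independent uniform signs under it.
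For a constant $\eta\in(0,1/2]$ chosen below, define densities relative to this measure by
\[
p^L_T=\big(1+\eta\,\psi_L(T)Z_0\big)\Big(1+\sum_{j\ge j_0}\phi_j(\|T-T^*\|)Z_j\Big),
\qquad \psi_L(T)=\min\{1,\Delta_L(T,T^*)\}^{m/2}.
\]
Both factors lie in $[1/2,3/2]$ and are Lipschitz in $T$, uniformly in the signs.
This gives Assumption \ref{as:reg}(a).
Since $p^L_{T^*}=1$, Jensen's inequality for the second factor yields
\[
\KL(P^L_{T^*},P^L_T)\ge-\tfrac12\log\big(1-\eta^2\psi_L(T)^2\big)\ge\tfrac12\eta^2\psi_L(T)^2 .
\]
This gives Assumptions \ref{as:iden} and \ref{as:reg}(b).

Fix $z\in X$.
Choose each $L_i$ to be $X$ or $X\setminus\{z\}$, so that for every $k$ exactly $\lceil k^\gamma\rceil$ of the first $k$ equal $X$.
For small $\theta>0$, let $T_\theta$ be $T^*$ with the pendant branch of $z$ shortened by $\theta$.
Then $\|T_\theta-T^*\|=\theta$, and the two trees agree on $X\setminus\{z\}$.

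Write $\ell_k=\ell_k'+\ell_k''$ according to the two factors of the density.
We use $u-u^2\le\log(1+u)\le u-u^2/4$ for $|u|\le1/2$.
Suppose that $L$ occurs $K\ge1$ times, let $W$ be the sum of the corresponding signs $Z_0(U_i)$, and put $v=\eta\psi_L(T)$.
The contribution of $L$ to $\ell_k'(T)$ lies between $-W^2/K-2Kv^2$ and $W^2/K$.
As $\bE W^2=K$,
\begin{equation}\label{eq:first}
\sup_T\ell_k'(T)\le O_P(1),\qquad \ell_k'(T_\theta)\ge-4\eta^2k^\gamma\theta^m-O_P(1),
\end{equation}
uniformly in $\theta$.

\medskip
\textbf{A tree with large likelihood.}
Let $S_j=\sum_{i\le k}Z_j(U_i)$; these sums are independent.
For fixed $\lambda\ge1$, put $J_\lambda=\lceil(\lambda k)^{1/b}\rceil$.
For large $k$ and $J_\lambda\le j\le2J_\lambda$,
\begin{equation}\label{eq:scales}
a_j^2\asymp\frac{\log k}{\lambda k},\qquad\theta_j^m\asymp\frac{\log k}{(\lambda k)^\gamma},
\end{equation}
with constants that do not depend on $\lambda$ or $\eta$.
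The normal approximation to binomial tails \citep[Chapter VII]{feller1968} gives $\bP[S_j\ge\sqrt{(k\log k)/b}]=k^{-1/(2b)+o(1)}$.
There are at least $k^{1/b}$ indices in $[J_\lambda,2J_\lambda]$, so with probability tending to one this event occurs for one of them.
For that index,
\[
\ell_k''(T_{\theta_j})\ge a_jS_j-ka_j^2\ge(c\lambda^{-1/2}-C\lambda^{-1})\log k .
\]
Fix $\lambda$ so that the coefficient is positive, and call it $2c_0$.
By \eqref{eq:first} and \eqref{eq:scales}, we can then fix $\eta$ so small that $\max_T\ell_k(T)\ge c_0\log k$ with probability tending to one.

\medskip
\textbf{Trees near $T^*$.}
Let $\lambda'\ge1$ and $J=J_{\lambda'}$.
If $\|T-T^*\|\le\theta_J$, only indices $j\ge J$ contribute to $\ell_k''(T)$, so $\ell_k''(T)\le2\sup_{j\ge J}a_j|S_j|$.
For $j>k$, we have $a_j|S_j|\le1$.
By Hoeffding's inequality, $\max_{1\le j\le k}|S_j|\le2\sqrt{k\log k}$ except with probability $2/k$.
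Together with \eqref{eq:first} and \eqref{eq:scales}, this gives
\[
\sup_{\|T-T^*\|\le\theta_J}\ell_k(T)\le\frac{C\log k}{\sqrt{\lambda'}}+O_P(1).
\]
Fix $\lambda'$ with $C/\sqrt{\lambda'}<c_0$.
With probability tending to one, every maximizer of $\ell_k$ then satisfies $d(\hat T_k,T^*)>\theta_J\ge c(\log k/k^\gamma)^{1/m}$. \qed

\subsection{Proof of Theorem \ref{thm:design}}

Let $g=\log(p^L_{T'}/p^L_T)$.
Hoeffding's lemma gives $0=\log\int e^g\,dP^L_T\le\int g\,dP^L_T+\|g\|_\infty^2/2$.
So Assumption \ref{as:unif}(a) implies
\begin{equation}\label{eq:klupper}
\KL(P^L_T,P^L_{T'})\le\tfrac12B^2\Delta_L(T,T')^2 .
\end{equation}

\textbf{Part (a).}
As $n$ is fixed and $m=2$, Lemma \ref{lem:fit} gives $\sum_i\Delta_{L_i}(\hat T_k,T^*)^2=O_P(1)$.
By \eqref{eq:path}, every pair satisfies
\[
N_k(x,y)\,\big|D_{\hat T_k}(x,y)-D_{T^*}(x,y)\big|^2=O_P(1).
\]
Lemma \ref{lem:lasso}, applied to a determining set that attains $N_k$, gives $d(\hat T_k,T^*)=O_P(N_k^{-1/2})$.
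So with probability tending to one, $\hat T_k$ lies in the neighborhood in that lemma.
Applying the lemma again, to an isolating set that attains $N_k^\circ$, proves the upper bound.

For each of the finitely many sets $E$ that do not isolate $T^*$, fix a tree $V_E\ne T^*$ that shares a cube with $T^*$ and has the same path lengths on $E$.
The set $E_k=\{\{x,y\}:N_k(x,y)>N_k^\circ\}$ does not isolate $T^*$.
For a small constant $a\in(0,1)$, put
\[
T_k'=T^*+\frac{a}{\sqrt{N_k^\circ}}\,(V_{E_k}-T^*)\in\cT .
\]
If all pairs in $L_i$ belong to $E_k$, then $T_k'|_{L_i}=T^*|_{L_i}$ by Lemma \ref{lem:rows}.
There are at most $\binom n2N_k^\circ$ other indices $i\le k$.
By \eqref{eq:klupper}, the divergence between the two laws of $(U_1,\ldots,U_k)$ is at most $Ca^2$.
For small $a$, Pinsker's inequality bounds their total variation distance by $1/2$.
For small $c$, the balls of radius $c/\sqrt{N_k^\circ}$ around $T^*$ and $T_k'$ are disjoint.
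The two probabilities that $\tilde T_k$ misses the correct ball therefore add up to at least $1/2$.

\medskip
\textbf{Part (b).}
The set of pairs with $N_k(x,y)\to\infty$ does not determine $T^*$.
Let $T'\ne T^*$ have the same path lengths on this set.
Only finitely many $L_i$ contain any other pair, so $P^{L_i}_{T'}=P^{L_i}_{T^*}$ for all but finitely many $i$.
As the densities are positive, the two laws of the infinite sequence $(U_i)$ are mutually absolutely continuous.
An estimator that converges to $T^*$ in probability under one law does so under the other. \qed

\subsection{Proof of Theorem \ref{thm:large}}

\textbf{Upper bound.}
Apply Lemma \ref{lem:rows} to $\hat T_k$ and $T^*$.
Their coordinates differ by at most $g_0$, so \eqref{eq:equiv} and H\"older's inequality give
\begin{equation}\label{eq:rows}
d(\hat T_k,T^*)^2\le8\sum_x\min\{g_0,2M_x\}^2\le Cn\Big(\frac1n\sum_x\min\{1,M_x\}^m\Big)^{2/m}.
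\end{equation}
For each $x$, choose $y_x\ne x$ that attains $M_x$.
At least $\Nmin_k$ of the sets $L_i$ contain both $x$ and $y_x$.
For each of them, \eqref{eq:path} gives $\min\{1,M_x\}\le2\sqrt s\min\{1,\Delta_{L_i}(\hat T_k,T^*)\}$.
An index $i$ is used in this way by at most $s$ species $x$.
Therefore
\[
\Nmin_k\sum_x\min\{1,M_x\}^m\le s(2\sqrt s)^m\sum_{i=1}^k\min\{1,\Delta_{L_i}(\hat T_k,T^*)\}^m .
\]
Combining this with Lemma \ref{lem:fit} and \eqref{eq:rows} proves (a), since $s^{1/2+1/m}\le s$.

\medskip
\textbf{Lower bound.}
We hide a matching of cherries in a star tree, in such a way that a gene tree sees a cherry only if it contains both of its species.
Let $T_0$ be the star tree with all pendant lengths $g_0$.
Let $e_A$ be the unit vector of the split $A\,|\,X\setminus A$, and put $v_{xy}=e_{\{x,y\}}-e_{\{x\}}-e_{\{y\}}$.
Then $v_{xy}|_L=0$ unless $x,y\in L$, and always $\|v_{xy}|_L\|\le3$.

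Let $q=\lfloor n/2\rfloor$, and choose distinct species $x_1,\ldots,x_q,y_1,\ldots,y_q$.
For $0<\epsilon\le g_0$ and a uniformly random permutation $\pi$ of $\{1,\ldots,q\}$, define
\[
T_\pi=T_0+\epsilon\sum_{l=1}^qv_{x_ly_{\pi(l)}}\in\cT .
\]
Let $\mathsf P$ be the joint law of $\pi$ and the data generated from $T_\pi$.
Let $\mathsf Q$ be their joint law when the data are generated from $T_0$, independently of $\pi$.
The number $J_i$ of matched pairs inside $L_i$ is at most $s$ and has mean at most $s^2/q$.
Since $\Delta_{L_i}(T_\pi,T_0)\le3\epsilon J_i$, \eqref{eq:klupper} gives
\[
\KL(\mathsf P,\mathsf Q)\le Ck\epsilon^2/n .
\]

Consider the event $\mathcal E=\{\|\tilde T_k-T_\pi\|^2\le q\epsilon^2/2\}$.
On $\mathcal E$, at least $j=\lceil q/2\rceil$ of the $q$ matched pairs are sides of splits with positive length in $\tilde T_k$.
In any tree, the pairs $\{x_l,y_{l'}\}$ with this property are disjoint, because overlapping pairs give incompatible splits.
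There are thus at most $q$ of them, and
\[
\mathsf Q(\mathcal E)\le\binom qj\frac{(q-j)!}{q!}=\frac1{j!}.
\]
The data processing inequality yields $\mathsf P(\mathcal E)\log j!\le\KL(\mathsf P,\mathsf Q)+\log2$.
For $n\ge14$, we have $\log j!\ge4\log2$ and $\log j!\ge cn\log n$.
Take $\epsilon^2=c'\min\{1,n^2\log n/k\}$, with $c'\le g_0^2$ so small that $\KL(\mathsf P,\mathsf Q)\le\frac14\log j!$.
Then $\mathsf P(\mathcal E)\le1/2$.
The mean of $d(\tilde T_k,T_\pi)^2$ under $\mathsf P$ is therefore at least $q\epsilon^2/4$, which proves (b). \qed

\section{Applications: optimal rates under the exponential model}

The exponential model was proposed by \citet{steel2008} and extended to trees with branch lengths by \citet{dinh2021}.
Let $d_0$ be a metric on $\cT_L$ that is Euclidean on each closed orthant, and let $\beta_L>0$.
For $S\in\cT_L$, put
\[
p_S(U)=\alpha_S\exp\big(-\beta_Ld_0(U,S)\big),\qquad U\in\cT_L,
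\]
where $\alpha_S$ makes $p_S$ a density for Lebesgue measure on the orthants.
This is possible because $d_0(U,S)\ge\|U\|-\|S\|$.
The model is $p^L_T=p_{T|_L}$.
We do not bound the branch lengths of gene trees, since $T|_L$ may itself have branches longer than $g_0$.

\begin{thm}\label{thm:exp}
The exponential model satisfies Assumption \ref{as:unif} with $m=2$ in each of the following cases.
\begin{itemize}
\item[(a)] The metric $d_0$ is the BHV or the branch-score distance, $3\le|L_i|\le s$, and $0<\beta_-\le\beta_{L_i}\le\beta_+$.
Here $n$ and $T^*$ are arbitrary, and $B,\kappa$ depend only on $s,\beta_-,\beta_+$.
\item[(b)] The metric $d_0$ is arbitrary as above and $T^*$ is resolved.
Here the constants may depend on the model and on $T^*$.
\end{itemize}
Consequently, in both cases $d(\hat T_k,T^*)=O_P\big(1/\sqrt{N_k^\circ}\big)$ for fixed $T^*$ whenever $N_k\to\infty$.
In case (a), Corollary \ref{cor:minimax} applies.
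\end{thm}

Case (b) is the setting of Theorem 2 of \citet{dinh2021}.
Under their covering property, it replaces the rate $(\log k/k^{\gamma-1/2})^{1/(4s-4)}$ by $k^{-\gamma/2}$.
Their proof compares two densities on a ball that shrinks with the distance between the trees.
We compare them on a box of fixed size.

\begin{proof}
Fix $L$, write $\beta=\beta_L$, and let $S\ne S'$ be trees in $\cT_L$.
Put $f(U)=d_0(U,S')-d_0(U,S)$.
Then
\[
\log(p_S/p_{S'})=\beta(f-\lambda)
\]
for a number $\lambda$ that does not depend on $U$.

\medskip
\textbf{Lipschitz condition.}
We have $|f|\le d_0(S,S')$.
Both densities integrate to one, so also $|\lambda|\le d_0(S,S')$.
The triangle inequality along a BHV geodesic gives $d_0\le d$.
By \eqref{eq:equiv}, Assumption \ref{as:unif}(a) holds with any $B\ge\max\{1,2\sqrt2\beta\}$.

\medskip
\textbf{Separation in case (a).}
In this step, constants depend only on $s,\beta_-,\beta_+$.
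Let $\epsilon=\max_\sigma|S(\sigma)-S'(\sigma)|$, so that $\epsilon\le\|S-S'\|\le d_0(S,S')\le C\epsilon$.
Since $\int|p-q|\le2\sqrt2\,h(P,Q)$, it suffices to prove
\begin{equation}\label{eq:tv}
\int|p_S-p_{S'}|\ge c\min\{1,\epsilon\}.
\end{equation}
Put $\nu=2|L|-3\ge3$.
As $d_0(U,S)\ge\|U-S\|$, each orthant contributes at most $\int_{\mathbb R^\nu}e^{-\beta\|z\|}dz$ to $1/\alpha_S$.
Hence $\alpha_S\ge c$, and likewise $\alpha_{S'}\ge c$.
We also have
\begin{equation}\label{eq:pointwise}
|p_S-p_{S'}|=\max\{p_S,p_{S'}\}\big(1-e^{-\beta|f-\lambda|}\big)\ge c\max\{p_S,p_{S'}\}\min\{1,|f-\lambda|\}.
\end{equation}

Suppose first that $\epsilon\ge1$.
Then $f\ge1/2$ on the $d_0$-ball of radius $1/4$ around $S$, and $f\le-1/2$ on the one around $S'$.
So $|f-\lambda|\ge1/2$ on one of these balls.
Each ball has measure at least $c$, and $\max\{p_S,p_{S'}\}\ge c$ on it.
Thus \eqref{eq:pointwise} gives \eqref{eq:tv}.

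Now let $\epsilon<1$.
Exchanging $S$ and $S'$ if necessary, assume that $S(\tau)-S'(\tau)=\epsilon$ for a split $\tau$.
Choose an orthant that contains $S$.
It has $\tau$ among its coordinates, because $S(\tau)>0$.
For $z\in K=[0,3]^\nu$ in the coordinates of this orthant, define
\[
r(z)=d_0(S+z,S)=\|z\|,\qquad r'(z)=d_0(S+z,S'),\qquad F=r'^2-r^2 .
\]
Let the first coordinate belong to a pendant branch.
The function $F$ has two properties.
\begin{itemize}
\item[(i)] It is affine in $z_1$.
Indeed, for either metric, $\cT_L$ is the Euclidean product of the pendant coordinates and the space of interior branch lengths, so the terms $z_1^2$ cancel.
\item[(ii)] $F(z)\ge\|z+S-S'\|^2-\|z\|^2\ge2\epsilon\big(z_\tau-\sum_{\sigma\ne\tau}z_\sigma\big)$.
\end{itemize}
Let $I=\int_K|r'-r-\lambda|\,dz$.
The quantities $r$, $r'$ and $|\lambda|$ are at most $C$ on $K$.
So \eqref{eq:pointwise} gives $\int|p_S-p_{S'}|\ge cI$.
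Multiplying the integrand of $I$ by $|r'+r+\lambda|$ gives
\begin{equation}\label{eq:square}
\int_K|F-2\lambda r-\lambda^2|\,dz\le CI .
\end{equation}
Take the second difference of $F-2\lambda r-\lambda^2$ in $z_1$ with step one, and integrate over $[0,1]^\nu$.
By (i) and \eqref{eq:square},
\[
|\lambda|\int_{[0,1]^\nu}\big(\|z+2e_1\|-2\|z+e_1\|+\|z\|\big)\,dz\le CI .
\]
The integral on the left is a positive constant, since the norm is strictly convex along lines that miss the origin and $\nu\ge2$.
Hence $|\lambda|\le CI$, and \eqref{eq:square} yields $\int_K|F|\le CI$.
By (ii), $F\ge2\epsilon$ on the part of $K$ where $z_\tau\ge2$ and $\sum_{\sigma\ne\tau}z_\sigma\le1$.
This part has volume $1/(\nu-1)!$, so $I\ge c\epsilon$.
This proves \eqref{eq:tv}.

\medskip
\textbf{Separation in case (b).}
The tree $S=T^*|_L$ is resolved, so every $S'$ near $S$ lies in the same orthant.
For such $S'$, both normalizing constants are bounded below by the Lipschitz condition, and all distances in the argument for $\epsilon<1$ are Euclidean.
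Properties (i) and (ii) therefore hold, and that argument gives \eqref{eq:tv} when $|L|\ge3$.
If $|L|=2$, then $\cT_L$ is a half-line and $S>0$.
In that case $f$ equals $\epsilon$ on one side of the segment between $S$ and $S'$ and $-\epsilon$ on the other, so \eqref{eq:tv} follows from \eqref{eq:pointwise} for $S'$ near $S$.

For any $S'\ne S$, the continuous function $f$ is not constant, because $f(S)=-f(S')>0$.
So the two distributions differ.
Their Hellinger distance is continuous in $S'$, and is thus bounded below on the compact set of restrictions $T|_L$, $T\in\cT$, outside an open neighborhood of $S$.
There are finitely many leaf sets, so Assumption \ref{as:unif}(b) follows.
\end{proof}

\section{Discussion and Conclusion}

We have found the sharp convergence rate of the ML supertree under the identifiability and regularity conditions of \citet{dinh2021}, which answers the question at the end of their paper.
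When gene trees carry branch lengths, accuracy is governed by how often pairs of species occur together.
Under the exponential model, it is enough for a determining set of pairs to recur infinitely often, however rarely, and the ML supertree then attains the optimal rate.
For large trees, $k$ evenly spread gene trees of bounded size give a mean squared error per branch of order at most $n^2\log n/k$.
The proof of Theorem \ref{thm:large} explains both factors: the chance of seeing a given cherry is of order $n^{-2}$, and $\log n$ is the cost of finding the partner of each species.

Three questions remain open.
First, we have not determined the best dependence on the size $s$ of the gene trees.
Second, when $m=2$, Theorem \ref{thm:large} shows that $k\gg n^2\log n$ evenly spread gene trees recover all but $o(n)$ of the branches longer than a fixed threshold.
We do not know whether the ML supertree recovers all of them at that sample size.
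Third, the multispecies coalescent with observed branch lengths is not covered, because the support of its gene tree distribution depends on the species tree.

\end{document}
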